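# Well-posed STFT phase retrieval and the number of windows needed for direct inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering a signal from the modulus of its short-time Fourier transform (STFT) is never uniformly stable when the data are compared in $L^2$. We show that, for suitable windows, the problem is nevertheless well posed in a Sobolev space. For every $s>d$ there is a dense set of windows $g\in L^2(\mathbb R^d)$ for which $f\mapsto|V_gf|^2$ is bi-Lipschitz from the whole unit sphere of $L^2(\mathbb R^d)$, modulo a global phase, into $H^s(\mathbb R^{2d})$. For $s\le d$, no finite family of windows has this property. The signal is recovered by the truncated direct inversion formula, followed by a globally convergent iteration. For the direct formula alone to be well posed, the ambiguity functions of the windows must be jointly comparable to $|z|^{-s}$ at infinity, and this meets a topological obstruction. For $s>2d$, the least number of windows with this behavior at infinity is $\lceil d/2\rceil+1$ if $d$ is odd or $d=2$, and it is $d/2+1$ or $d/2+2$ otherwise. For $d=1$ and $s>2$, direct inversion is well posed with two suitable windows and never with one.

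## 1. Introduction

Detectors in optics and electron microscopy record intensities, and sound is often processed through its spectrogram. In both settings, a signal has to be reconstructed without the phase of its measurements. A common model is the *short-time Fourier transform* (STFT) of $f\in L^2(\mathbb R^d)$ with a window $g\in L^2(\mathbb R^d)$,
$$V_gf(x,y)=\int_{\mathbb R^d}f(t)\overline{g(t-x)}e^{-2\pi it\cdot y}\,dt.$$
*STFT phase retrieval* asks for $f$, given $|V_gf|^2$. Audio corresponds to $d=1$ and ptychography to $d=2$. Errors are measured by $\operatorname{dist}(f,h)=\min_{|\zeta|=1}\|f-\zeta h\|$, where $\|\cdot\|$ is the $L^2$ norm.

Let $\mathcal Af(x,y)=e^{\pi ix\cdot y}V_ff(x,y)$ be the *ambiguity function* of $f$, and write $\widetilde F(x,y)=\mathcal FF(y,-x)$ for the rotated Fourier transform on $\mathbb R^{2d}$. For windows $\mathbf g=(g_1,\dots,g_N)$, the measurements $F_j=|V_{g_j}f|^2$ satisfy the classical relation
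$$\widetilde F_j=\mathcal Af\cdot\overline{\mathcal Ag_j}.\tag{1.1}$$
With $|\mathcal A\mathbf g|^2=\sum_j|\mathcal Ag_j|^2$, this gives the *direct inversion formula*
$$\mathcal Af=|\mathcal A\mathbf g|^{-2}\sum_{j=1}^N\mathcal Ag_j\cdot\widetilde F_j,\tag{1.2}$$
known in imaging as Wigner distribution deconvolution [20].

Our starting point is the work of Alaifari and Yang [5]. They stabilize the division by using several windows whose ambiguity functions together cover a large region of the time-frequency plane. That region is bounded, and their error estimates contain the mass of $\mathcal Af$ outside it. The accuracy therefore depends on the localization of the signal.

Such restrictions are typical. Phase retrieval in infinite dimensions is not uniformly stable with respect to the $L^2$ distance of the moduli [3, 8], and for the Gauss window it is severely ill-posed [4]. Positive results allow a separate phase on each component of the signal [2], have constants that depend on the connectivity of the spectrogram [14, 19], or hold near particular signals [7]. Windows with zero-free ambiguity functions are constructed in [13], and uniformly conditioned windows in finite dimensions in [23]. Uniqueness in the presence of zeros is studied in [6, 9].

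For the Radon transform of functions supported in a ball, the instability in $L^2$ is fully explained by a two-sided Sobolev estimate [18]. Both sides matter. The lower bound gives stability, and the upper bound shows that the norm on the data is no stronger than the signals warrant. We ask for the analogue in phase retrieval.

**Question.** Can finitely many windows make STFT phase retrieval well posed in a Sobolev space, uniformly over all signals in $L^2(\mathbb R^d)$? How many windows are needed, and how many if only the direct formula (1.2) is used?

Write $\langle z\rangle=(1+|z|^2)^{1/2}$ and $\|F\|_{H^s}=\|\langle\cdot\rangle^s\widetilde F\|$.

**Theorem 1.1.** *Let $d\ge1$ and $s>d$. There is a dense set of windows $g\in L^2(\mathbb R^d)$ with the following property. Every spectrogram $|V_gf|^2$ belongs to $H^s(\mathbb R^{2d})$, and there are $c,C>0$, depending on $g$ and $s$, such that for all $f,h\in L^2(\mathbb R^d)$,*
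$$c\,(\|f\|+\|h\|)\operatorname{dist}(f,h)\le\big\||V_gf|^2-|V_gh|^2\big\|_{H^s}\le C\,(\|f\|+\|h\|)\operatorname{dist}(f,h).\tag{1.3}$$
*If $s\le d$, the lower bound fails even when the middle term is summed over any finite family of windows.*

In particular, an arbitrarily small perturbation of the Gauss window gives a well-posed problem. Algorithm 1 below reconstructs $f$ from data with noise in $H^s$ and converges geometrically from the initial guess zero.

The direct formula is more demanding. It inverts the linear map that takes an arbitrary $G\in L^2(\mathbb R^{2d})$ to the data with $\widetilde F_j=G\,\overline{\mathcal Ag_j}$. This map also describes the measurement of mixed states, and
$$\sum_j\|F_j\|_{H^s}^2=\int\langle z\rangle^{2s}|\mathcal A\mathbf g(z)|^2|G(z)|^2\,dz.$$
Hence the map and its inverse (1.2) are both bounded, between $L^2$ and $(H^s)^N$, exactly when
$$c\,\langle z\rangle^{-s}\le|\mathcal A\mathbf g(z)|\le C\,\langle z\rangle^{-s}\tag{1.4}$$
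for some $c,C>0$ and all $z$. In that case we say that *direct inversion is well posed in $H^s$*. We call $\mathbf g$ *elliptic of order $s$* if (1.4) holds outside some compact set.

**Theorem 1.2.** *Let $d,N\ge1$.*

*(a) If $s>2d$ and a family of $N$ windows in $L^2(\mathbb R^d)$ is elliptic of order $s$, then $N\ge d/2+1$.*

*(b) If $s>d$, an elliptic family of order $s$ with $N$ windows exists whenever $N\ge(d+3)/2$, and also when $d=N=2$.*

*(c) If $d=1$ and $s>1$, there are two windows for which direct inversion is well posed in $H^s$. In every dimension, adding the Gauss window to an elliptic family makes direct inversion well posed.*

Thus, for $s>2d$, the least size of an elliptic family is exactly $\lceil d/2\rceil+1$ when $d$ is odd or $d=2$. It equals two for both audio and ptychography. For even $d\ge4$ we determine it only up to one. The range $s>2d$ is the one in which the ambiguity functions are integrable, so that the windows belong to Feichtinger's algebra.

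The closest antecedent of part (a) is the theorem of de Dios Pont, Liehr and Taylor [10] that any $d$ continuous Zak transforms have a common zero, while $d+1$ need not. Our obstruction comes from the same line bundle and also uses its curvature. However, ambiguity functions are not quasiperiodic, and a single one can be zero-free. The bundle appears only at infinity. The symmetry $\mathcal Ag(-z)=\overline{\mathcal Ag(z)}$ then turns the question into one about *real* embeddings of the bundle, which halves the threshold.

Section 2 introduces the windows, which consist of a Schwartz function and a small, decaying comb. Section 3 proves Theorem 1.1 and analyzes the algorithm. Section 4 proves Theorem 1.2, and Section 5 lists what remains open.

## 2. Windows with comb tails for STFT phase retrieval

We first fix notation; see [12] for the standard facts used here. For $z=(x,y)$ and $z'=(x',y')$, set
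$$W(z)f(t)=e^{2\pi iy\cdot(t-x/2)}f(t-x),\qquad[z,z']=y\cdot x'-x\cdot y'.$$
Then $W(z)W(z')=e^{\pi i[z,z']}W(z+z')$. Let $\mathcal A(f,h)(z)=\langle f,W(z)h\rangle$, so that $\mathcal Af=\mathcal A(f,f)$. This also makes sense for a tempered distribution $f$ and $h$ in the Schwartz space $\mathcal S=\mathcal S(\mathbb R^d)$. We have $\mathcal A(h,f)(z)=\overline{\mathcal A(f,h)(-z)}$ and
$$\begin{aligned}\mathcal A(f,h)(z+w)&=e^{\pi i[z,w]}\mathcal A(f,W(w)h)(z),\\ \mathcal A(W(w)f,h)(z)&=e^{\pi i[w,z]}\mathcal A(f,h)(z-w).\end{aligned}\tag{2.1}$$
The Gauss window $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$ has $\mathcal A\varphi(z)=e^{-\pi|z|^2/2}$.

By Moyal's identity, $f\otimes\bar h\mapsto\mathcal A(f,h)$ extends to a unitary map from the Hilbert–Schmidt operators onto $L^2(\mathbb R^{2d})$. Hence
$$\|\mathcal Af-\mathcal Ah\|^2=\|f\|^4+\|h\|^4-2|\langle f,h\rangle|^2.$$
This lies between $\frac12$ and $1$ times $(\|f\|^2+\|h\|^2)^2-4|\langle f,h\rangle|^2$. Factoring the last expression gives the familiar estimate
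$$\tfrac12(\|f\|+\|h\|)\operatorname{dist}(f,h)\le\|\mathcal Af-\mathcal Ah\|\le(\|f\|+\|h\|)\operatorname{dist}(f,h).\tag{2.2}$$

**Lemma 2.1.** *If $s>0$ and $|\mathcal Ag(z)|\lesssim\langle z\rangle^{-s}$, then $|\mathcal A(g,\phi)(z)|\lesssim\langle z\rangle^{-s}$ for each $\phi\in\mathcal S$.*

*Proof.* We may assume $g\ne0$. Take $\phi_0\in\mathcal S$ with $\langle g,\phi_0\rangle=1$. Moyal's identity gives $\mathcal A(g,\phi)(z)=\langle\mathcal Ag,\mathcal A(W(z)\phi,\phi_0)\rangle$. By (2.1), its modulus is at most $\int|\mathcal Ag(w)|\,|\mathcal A(\phi,\phi_0)(w-z)|\,dw$, and the second factor decays rapidly. ∎

### 2.1. Periodic combs

For an even positive integer $M$, let
$$\Lambda=M\mathbb Z^{2d},\qquad\Lambda^\circ=M^{-1}\mathbb Z^{2d}=\{z:[\lambda,z]\in\mathbb Z\text{ for all }\lambda\in\Lambda\}.$$
On $\Lambda$, the map $W$ is a unitary representation. A *comb* is a distribution $T=\sum_{k\in M^{-1}\mathbb Z^d}t_k\delta_k$ with $M\mathbb Z^d$-periodic coefficients. It satisfies $W(\lambda)T=T$ for $\lambda\in\Lambda$. Define
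$$\mathcal V_T=\{\mathcal A(T,\phi):\phi\in\mathcal S\}.$$
By (2.1), each $u\in\mathcal V_T$ is smooth and *quasiperiodic*:
$$u(z+\lambda)=e^{\pi i[\lambda,z]}u(z),\qquad\lambda\in\Lambda.\tag{2.3}$$
In particular, $\phi\mapsto\sup|\mathcal A(T,\phi)|$ is a continuous seminorm on $\mathcal S$. Replacing $\phi$ by $W(\lambda)\phi$ multiplies $u$ by $e^{2\pi i[\lambda,z]}$. Expanding in Fourier series, we see that $\mathcal V_T$ is closed under multiplication by smooth $\Lambda^\circ$-periodic functions.

Call $T$ *$n$-interpolating* if the functions in $\mathcal V_T$ take arbitrary values at any $n$ points that are distinct modulo $\Lambda$.

**Lemma 2.2.** *If $M^{2d}>n^2$, there is an $n$-interpolating comb.*

*Proof.* We need $W(-z_1)T,\dots,W(-z_n)T$ to be linearly independent. They are joint eigenvectors of the $W(\lambda)$, with characters $e^{-2\pi i[\lambda,z_i]}$. So it suffices to treat at most $n$ points in one coset of $\Lambda^\circ$, and after a shift we may assume that they lie in $\Lambda^\circ$.

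The combs form a space of dimension $D=M^{2d}$, which we equip with the $\ell^2$ norm over one period. For $a\in\Lambda^\circ$, the operator $W(a)$ acts unitarily on this space, with trace zero unless $a\in\Lambda$. If the coefficients of $T$ are independent standard complex Gaussians, the Gram matrix $\Gamma$ of our vectors therefore satisfies $\mathbb E|\Gamma_{ij}-D\delta_{ij}|^2=D$. Thus
$$\mathbb E\|\Gamma/D-I\|_{HS}^2\le n^2/D<1,$$
and $\det\Gamma$ is a nonzero polynomial in the real and imaginary parts of the coefficients. There are finitely many subsets of $\Lambda^\circ/\Lambda$, so some $T$ makes all these determinants nonzero. ∎

### 2.2. Decaying combs

We now damp a comb at the rate $\langle z\rangle^{-s}$. For $s\le2d$, a slowly varying random phase keeps the ambiguity function of the damped comb small.

**Lemma 2.3.** *Let $T$ be a comb and $s>d$. There are $r\in L^2(\mathbb R^d)$ and an even function $\psi:\mathbb R^{2d}\to\mathbb R$ such that $|\mathcal Ar(z)|\lesssim\langle z\rangle^{-s}$ and, for each $\phi\in\mathcal S$,*
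$$\langle z\rangle^s\mathcal A(r,\phi)(z)=e^{i\psi(z)}\mathcal A(T,\phi)(z)+o(1)\qquad(|z|\to\infty).\tag{2.4}$$

*Proof.* By Poisson summation, for $\chi\in C_c^\infty(\mathbb R^d)$ the series $\sum_{\lambda\in\Lambda}W(\lambda)\chi$ is the comb with coefficients $M^{-d}\sum_{x\in M\mathbb Z^d}\chi(k-x)$. Choose $\chi$ so that this comb is $T$.

Put $\beta=s-d$ and $\gamma=\beta/(4s)$. For a smooth even $\psi$ with $|\nabla\psi(z)|\lesssim\langle z\rangle^{-\gamma}$, define
$$\rho(z)=\langle z\rangle^{-s}e^{i\psi(z)},\qquad r=\sum_{\lambda\in\Lambda}\rho(\lambda)W(\lambda)\chi.$$
The series converges in $L^2$, since $\rho\in\ell^2(\Lambda)$ and the $W(\lambda)\chi$ form a Bessel sequence. By (2.1),
$$\mathcal A(r,\phi)(z)=\sum_\lambda\rho(\lambda)e^{\pi i[\lambda,z]}\mathcal A(\chi,\phi)(z-\lambda).$$
Since $|\rho(\lambda)-\rho(z)|\lesssim\langle z\rangle^{-s-\gamma}\langle z-\lambda\rangle^{s+2}$, we obtain (2.4). Similarly,
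$$\mathcal Ar(z)=\sum_{\nu\in\Lambda}e^{\pi i[\nu,z]}\mathcal A\chi(z-\nu)K_\nu(z),\qquad K_\nu(z)=\sum_{\mu\in\Lambda}\rho(\mu+\nu)\overline{\rho(\mu)}e^{2\pi i[\mu,z]}.$$
It remains to choose $\psi$ so that $\sup_z|K_\nu(z)|\lesssim\langle\nu\rangle^{-s}$. For $s>2d$ one can take $\psi=0$. The following choice works for all $s>d$.

*The phase.* Subdivide dyadic cubical shells to partition $\mathbb R^{2d}$ into cubes $Q$ whose side lengths $\ell_Q$ are comparable to $\langle z\rangle^\gamma$ on $2Q$. The doubled cubes $2Q$ have bounded overlap. Take smooth even functions $\chi_Q$, equal to $1$ on $Q$ and supported in $2Q\cup(-2Q)$, with $|\nabla\chi_Q|\lesssim1/\ell_Q$. Let $\psi=\sum_Q\theta_Q\chi_Q$, where the $\theta_Q$ are independent and uniform on $[0,2\pi]$. Every outcome satisfies the gradient bound.

For $R=1,2,4,\dots$, let $\Lambda_R=\{\mu\in\Lambda:R\le\langle\mu\rangle<2R\}$. Let $K_{\nu,R}$ be the part of $K_\nu$ with $\mu\in\Lambda_R$ and $|\mu|\le|\mu+\nu|$, where terms with equality get weight $\frac12$. The substitution $\mu\mapsto-\nu-\mu$ conjugates each term of $K_\nu$ and multiplies it by $e^{-2\pi i[\nu,z]}$. Hence $|K_\nu|\le2\sum_R|K_{\nu,R}|$. Also set
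$$P_R(z)=\sum_{\mu\in\Lambda_R}\overline{\rho(\mu)}e^{2\pi i[\mu,z]}.$$
Both $P_R$ and $\langle\nu\rangle^sK_{\nu,R}$ consist of $O(R^{2d})$ terms of size $O(R^{-s})$, because $|\mu+\nu|\ge|\nu|/2$ in the latter sum. This handles any finite set of values of $R$. It therefore suffices to show that almost surely, for all large $R$ and all $\nu$ and $z$,
$$|P_R(z)|+\langle\nu\rangle^s|K_{\nu,R}(z)|\lesssim R^{-\beta/2}.\tag{2.5}$$

*Moderate $\nu$.* Let $B=(2d+1)/\gamma$ and $|\nu|\le R^B$. Condition on all $\theta_Q$ for which $\chi_Q$ vanishes on $\Lambda_R$. Integrating over the variable of the cube containing $\mu$ shows that each term of $P_R$ has conditional mean zero. The same holds for a term of $K_{\nu,R}$ unless $|\nu|\lesssim R^\gamma$ or $|2\mu+\nu|\lesssim R^\gamma$. In the first case, the trivial bound
$$\langle\nu\rangle^s|K_{\nu,R}|\lesssim R^{s\gamma+2d-2s}\le R^{-\beta}$$
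suffices. The second case concerns $O(R^{2d\gamma})$ terms, which contribute $O(R^{2d\gamma-s})=O(R^{-\beta/2})$ to the mean.

There remain $O(R^{2d-2d\gamma})$ random variables. Changing one of them changes either sum by $O(R^{2d\gamma-s})$. The squares of these bounds add up to $O(R^{2d\gamma-2\beta})=O(R^{-3\beta/2})$. By the bounded differences inequality [17], a deviation of $R^{-\beta/2}$ from the conditional mean has probability at most $4\exp(-cR^{\beta/2})$.

Both sums are $\Lambda^\circ$-periodic in $z$, with gradients $O(R^{2d+1})$. So only polynomially many pairs $(\nu,z)$ need to be considered for each $R$. The Borel–Cantelli lemma gives (2.5) for $|\nu|\le R^B$.

*Large $\nu$.* If $|\nu|>R^B$ and $R$ is large, every $\mu\in\Lambda_R$ satisfies $|\mu|<|\mu+\nu|$ and $\rho(\mu+\nu)=\rho(\nu)+O(R\langle\nu\rangle^{-s-\gamma})$. Thus $K_{\nu,R}=\rho(\nu)P_R+O(R^{-s}\langle\nu\rangle^{-s})$, and (2.5) follows from the bound on $P_R$. ∎

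### 2.3. The ambiguity functions at infinity

For $v\in\mathbb C^m$, let
$$\Delta(v)=\min_{|\zeta|=1}|\operatorname{Re}(\zeta v)|,\qquad\mathcal U_m=\{v\in\mathbb C^m:\Delta(v)>0\}.$$
Thus $\Delta(v)$ is the least singular value of the real matrix $(\operatorname{Re}v,\operatorname{Im}v)$. For $p,q\in\mathbb C^N$, put $\Psi(p,q)=(p+q,-i(p-q))\in\mathbb C^{2N}$. Then
$$|\operatorname{Re}(\zeta\Psi(p,q))|=|\zeta p+\overline{\zeta q}|.\tag{2.6}$$
For a function $u$ with values in $\mathbb C^N$, write
$$\Psi_u(z)=\Psi(u(z),u(-z)),\qquad\Delta_u(z)=\Delta(\Psi_u(z)).$$
We call $u$ *nondegenerate* if $\Delta_u>0$ everywhere. If $u$ is quasiperiodic, so is $\Psi_u$, and $\Delta_u$ is $\Lambda$-periodic. For $N=1$ we have $\Delta_u(z)=\big||u(z)|-|u(-z)|\big|$.

**Proposition 2.4.** *Let $T$, $s$ and $r$ be as in Lemma 2.3. For $\phi_1,\dots,\phi_N\in\mathcal S$ and $\sigma>0$, put $u_j=\mathcal A(T,\phi_j)$ and $g_j=\phi_j+\sigma r$. Then $|\mathcal A\mathbf g(z)|\lesssim\langle z\rangle^{-s}$, and*
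$$\langle z\rangle^s|\mathcal A\mathbf g(z)|\ge\sigma\Delta_u(z)-C\sigma^2-o(1)\qquad(|z|\to\infty),\tag{2.7}$$
*with $C$ independent of $\sigma$. If $u$ is nondegenerate and $\sigma$ is small enough, $\mathbf g$ is elliptic of order $s$.*

*Proof.* Expand $\mathcal Ag_j$ and use (2.4) at $z$ and $-z$. Since $\psi$ is even,
$$\langle z\rangle^s\mathcal Ag_j(z)=\sigma\Big(e^{i\psi(z)}u_j(z)+\overline{e^{i\psi(z)}u_j(-z)}\Big)+\sigma^2\langle z\rangle^s\mathcal Ar(z)+o(1).$$
This gives the upper bound, and (2.7) follows from (2.6). If $u$ is nondegenerate, the continuous periodic function $\Delta_u$ has a positive minimum. ∎

## 3. Stability estimates for a single window

As in [5], we divide by $\mathcal Ag$ only where it exceeds a threshold. Here the threshold depends on $z$:
$$\Omega=\{z\in\mathbb R^{2d}:|\mathcal Ag(z)|>\varepsilon\langle z\rangle^{-s}\}.\tag{3.1}$$
We choose $g$ so that no ambiguity function can concentrate on $\Omega^c$. Deducing recovery from such a bound follows Donoho and Stark [11]; see [1] for large sieve estimates for the STFT with the Gauss window.

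### 3.1. Approximation error

**Lemma 3.1.** *Let $S\subset\mathbb R^{2d}$ be measurable and $\Lambda$-periodic. Suppose that each coset of $\Lambda^\circ$ contains at most $k$ points of $S$ modulo $\Lambda$. Then*
$$\int_S|\mathcal Af|^2\le kM^{-2d}\|f\|^4,\qquad f\in L^2(\mathbb R^d).$$

*Proof.* By density, assume $f\in\mathcal S$. Let $Y=\mathbb R^{2d}/\Lambda^\circ$, which has volume $M^{-2d}$. For Schwartz functions consider the bracket product
$$\{f,h\}(w)=\sum_{\lambda\in\Lambda}\langle f,W(\lambda)h\rangle e^{2\pi i[\lambda,w]},\qquad w\in Y.$$
Since $W$ is a unitary representation of $\Lambda$, Herglotz's theorem shows that this form is positive semidefinite for each $w$. Put $b=\{f,f\}$. The mean of $b$ is $\|f\|^2$, and $\{W(z)f,W(z)f\}(w)=b(w-z)$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_{\lambda\in\Lambda}|\mathcal Af(z+\lambda)|^2=\frac1{|Y|}\int_Y|\{f,W(z)f\}(w)|^2\,dw\le\frac1{|Y|}\int_Yb(w)b(w-z)\,dw.$$
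The right-hand side is $\Lambda^\circ$-periodic in $z$ and has mean $\|f\|^4$. Now integrate over $S/\Lambda$, which covers each point of $Y$ at most $k$ times. ∎

**Lemma 3.2.** *Let $T$ be $(4d+2)$-interpolating and $k=4^d+4d$. For an open dense set of $\phi\in\mathcal S$, the function $\Delta_u$ with $u=\mathcal A(T,\phi)$ has at most $k$ zeros modulo $\Lambda$ in each coset of $\Lambda^\circ$. For each such $\phi$ there is $\delta>0$ such that $S=\{\Delta_u<\delta\}$ satisfies the hypothesis of Lemma 3.1.*

*Proof.* The $(k+1)$-st smallest value of $\Delta_u$ on $(w+\Lambda^\circ)/\Lambda$ is continuous in $(w,\phi)\in Y\times\mathcal S$. Since $Y$ is compact, this proves openness and the last assertion.

For density, fix $a_1,\dots,a_{2d+1}\in\Lambda^\circ$. Let $K$ be a compact set of points $w$ for which the $4d+2$ points $\pm(w+a_i)$ are distinct modulo $\Lambda$. By compactness, there is a finite-dimensional space $H\subset\mathcal S$ such that the functions $\mathcal A(T,h)$, $h\in H$, take arbitrary values at these points, for every $w$ near $K$. For any $\phi$, the map
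$$(w,h)\mapsto\big(\mathcal A(T,\phi+h)(\pm(w+a_i))\big)_{i,\pm}\in\mathbb C^{4d+2}$$
is then a submersion.

The set $\{|p_i|=|q_i|,\ i=1,\dots,2d+1\}$ in $\mathbb C^{4d+2}$ is a finite union of submanifolds of real codimension at least $2d+1$. Since $w$ has only $2d$ coordinates, its preimage projects to a null set in $H$. Hence the set of $\phi$ for which no $w\in K$ satisfies $\Delta_u(w+a_i)=0$ for all $i$ is dense. It is also open.

Countably many choices of $(a_i)$ and $K$ cover all possibilities, so Baire's theorem gives a dense set of $\phi$ that work for all of them. For such $\phi$, the zeros in a coset include at most $4^d$ points with $z=-z$ modulo $\Lambda$. They include at most $4d$ other points, since otherwise we could select $2d+1$ of them with no two opposite. ∎

**Proposition 3.3.** *Let $s>d$ and $\kappa>0$. For a dense set of windows $g\in L^2(\mathbb R^d)$, we have $|\mathcal Ag(z)|\lesssim\langle z\rangle^{-s}$, and there is $\varepsilon>0$ such that the set (3.1) satisfies*
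$$\|\mathcal Af\|_{L^2(\Omega^c)}\le\kappa\|f\|^2\qquad\text{for all }f\in L^2(\mathbb R^d).\tag{3.2}$$

*Proof.* Choose an even $M$ with $M^{2d}>(4d+2)^2$ and $(4^d+4d)M^{-2d}\le\kappa^2/2$. Take $T$ from Lemma 2.2 and $r$ from Lemma 2.3. Let $\phi\ne0$ be a finite linear combination of Hermite functions in the open dense set of Lemma 3.2, with associated $\delta$ and $S$. Such functions $\phi$ are dense in $L^2$.

For fixed $z$, the value $\mathcal A(\phi+\sigma r)(z)$ is a polynomial in the real variable $\sigma$ with constant term $\mathcal A\phi(z)$. The function $\mathcal A\phi$ is a nonzero polynomial times a Gaussian. By Fubini's theorem, for almost every $\sigma$ the window $g=\phi+\sigma r$ has $\mathcal Ag\ne0$ almost everywhere.

Take any sufficiently small positive $\sigma$ of this kind. By (2.7), there is a ball $B$ such that $\langle z\rangle^s|\mathcal Ag(z)|\ge\sigma\delta/2$ outside $S\cup B$. For small $\varepsilon$, we then have $\Omega^c\subset S\cup B$ and $|\Omega^c\cap B|\le\kappa^2/2$. Lemma 3.1 and the bound $|\mathcal Af|\le\|f\|^2$ give (3.2). ∎

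Fix such a window with $\kappa=1/6$. By the spectral theorem for $f\otimes\bar f-h\otimes\bar h$, we can write $\mathcal Af-\mathcal Ah=\mu_1\mathcal Ae_1+\mu_2\mathcal Ae_2$ with $e_1,e_2$ orthonormal and $\mu_1^2+\mu_2^2=\|\mathcal Af-\mathcal Ah\|^2$. Therefore
$$\|\mathcal Af-\mathcal Ah\|_{L^2(\Omega^c)}\le\kappa(|\mu_1|+|\mu_2|)\le\tfrac14\|\mathcal Af-\mathcal Ah\|.\tag{3.3}$$

*Proof of Theorem 1.1.* By (1.1),
$$\big\||V_gf|^2-|V_gh|^2\big\|_{H^s}=\big\|\langle\cdot\rangle^s\,\overline{\mathcal Ag}\,(\mathcal Af-\mathcal Ah)\big\|.$$
This is at most $C\|\mathcal Af-\mathcal Ah\|$. By (3.1) and (3.3), it is at least $\frac34\varepsilon\|\mathcal Af-\mathcal Ah\|$. Now (2.2) gives (1.3).

Conversely, suppose that the lower bound holds for a finite family $\mathbf g$. Apply it to $f_\pm=\varphi\pm W(w)\varphi$. As $|w|\to\infty$, we have $\operatorname{dist}(f_+,f_-)\to2$, while
$$|\mathcal Af_+(z)-\mathcal Af_-(z)|\le2e^{-\pi|z-w|^2/2}+2e^{-\pi|z+w|^2/2}.$$
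Since $|\mathcal A\mathbf g|$ is even, for all $|w|$ larger than some $R$ we obtain
$$1\lesssim\int\langle z\rangle^{2s}|\mathcal A\mathbf g(z)|^2e^{-\pi|z-w|^2}\,dz.$$
Multiplying by $\langle w\rangle^{-2s}$ and integrating gives $\int_{|w|>R}\langle w\rangle^{-2s}dw\lesssim\sum_j\|g_j\|^4<\infty$. Hence $s>d$. ∎

### 3.2. Propagation of data noise and total error

The missing values on $\Omega^c$ can be filled in by an iteration of the type known as singular value projection [16].

> **Algorithm 1** (direct inversion with completion).
>
> 1. Given $F^\eta=|V_gf|^2+\eta$, set $J=\widetilde{F^\eta}/\overline{\mathcal Ag}$ on $\Omega$ and $J=0$ on $\Omega^c$. Set $f_0=0$.
> 2. For $n=0,1,\dots$, let $G_n=J+\mathbf 1_{\Omega^c}\mathcal Af_n$. Let $X_n$ be the self-adjoint part of the Hilbert–Schmidt operator corresponding to $G_n$.
> 3. Set $f_{n+1}=\sqrt\mu\,e$, where $\mu$ is the largest positive eigenvalue of $X_n$ and $e$ is a corresponding unit eigenvector. If there is no positive eigenvalue, set $f_{n+1}=0$.

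**Proposition 3.4.** *Let $g$ and $\varepsilon$ be as in Proposition 3.3 with $\kappa=1/6$. For all $f\in L^2(\mathbb R^d)$ and $\eta\in H^s$,*
$$\tfrac12(\|f_n\|+\|f\|)\operatorname{dist}(f_n,f)\le\|\mathcal Af_n-\mathcal Af\|\le2^{-n}\|f\|^2+\frac4\varepsilon\|\eta\|_{H^s}.$$

*Proof.* By (3.1), the noise propagates as $\|J-\mathbf 1_\Omega\mathcal Af\|\le\varepsilon^{-1}\|\eta\|_{H^s}$. By the spectral theorem, $f_{n+1}$ minimizes $\|\mathcal Ah-G_n\|$ over $h\in L^2$. Comparing with $h=f$ and using (3.3), we obtain
$$\|\mathcal Af_{n+1}-\mathcal Af\|\le2\|G_n-\mathcal Af\|\le\frac2\varepsilon\|\eta\|_{H^s}+\frac12\|\mathcal Af_n-\mathcal Af\|.$$
Iterate this inequality and apply (2.2). ∎

## 4. The number of windows for direct inversion

### 4.1. The lower bound

We show that, for $s>2d$, every elliptic family has a structure at infinity like the one in Proposition 2.4. No periodicity is assumed.

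*Proof of Theorem 1.2(a).* Suppose that (1.4) holds for large $|z|$. The upper bound then holds everywhere, after increasing $C$.

*Step 1: linearization.* In the inversion formula $g_j=\int\mathcal A(g_j,\varphi)(w)W(w)\varphi\,dw$, let $\phi_j\in\mathcal S$ be the integral over $|w|\le K$. By Lemma 2.1 and (2.1),
$$|\mathcal A(g_j-\phi_j)(z)|\lesssim\iint_{|w|,|w'|>K}\langle w\rangle^{-s}\langle w'\rangle^{-s}e^{-\pi|z-w+w'|^2/2}\,dw\,dw'\lesssim K^{2d-s}\langle z\rangle^{-s},$$
with constants independent of $K\ge1$. The last step uses $s>2d$ and $\max(|w|,|w'|)\ge|w-w'|/2$. Moreover,
$$\mathcal Ag_j=\mathcal A(g_j,\phi_j)+\mathcal A(\phi_j,g_j)-\mathcal A\phi_j+\mathcal A(g_j-\phi_j).$$
Fix a large $K$ and put $u_j(z)=\langle z\rangle^s\mathcal A(g_j,\phi_j)(z)$. For large $|z|$, we obtain
$$|\operatorname{Re}\Psi_u(z)|=|u(z)+\overline{u(-z)}|\ge c/2.\tag{4.1}$$

*Step 2: a field of real planes.* Let $\theta=\pi(y\cdot dx-x\cdot dy)$, so that $\theta_z(w)=\pi[z,w]$. The function $u$ is smooth, and it is bounded by Lemma 2.1. Differentiate the first identity in (2.1) at $w=0$. The derivatives of $W(w)\phi_j$ are Schwartz functions, so Lemma 2.1 shows that $du-i\theta u$ is bounded. Since $\theta$ is invariant under $z\mapsto-z$,
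$$d\Psi_u=i\theta\,\Psi_u+O(1).\tag{4.2}$$
Integrating along a segment gives $\Psi_u(z+w)=e^{\pi i[z,w]}\Psi_u(z)+O(|w|)$. As $w$ ranges over $|w|\le1/|z|$, the exponential takes every value on the unit circle. Thus (4.1) implies $\Delta_u(z)\ge c/4$ for large $|z|$.

Outside a ball, $\Psi_u$ therefore takes values in a compact subset of $\mathcal U_{2N}$. Write $B=(\operatorname{Re}\Psi_u,\operatorname{Im}\Psi_u)$, and let $e_1,e_2\in\mathbb R^{2N}$ be the orthonormal columns of $B(B^TB)^{-1/2}$. The map $\Psi_u\mapsto e_1+ie_2$ is smooth on $\mathcal U_{2N}$ and commutes with multiplication by unimodular numbers. So (4.2) gives
$$de_1=-\theta e_2+b_1,\qquad de_2=\theta e_1+b_2,$$
where $b_1,b_2$ are bounded vector-valued one-forms.

*Step 3: curvature.* Let $\alpha=e_1\cdot de_2$ and $\Theta=d\alpha$. The form $\alpha-\theta=e_1\cdot b_2$ is bounded. At any point, complete $e_1,e_2$ to an orthonormal basis of $\mathbb R^{2N}$. Since $e_1\cdot de_1=e_2\cdot de_2=0$,
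$$\Theta=\sum_{k=3}^{2N}(e_k\cdot b_1)\wedge(e_k\cdot b_2).$$
Hence $\Theta$ is bounded. It is a sum of $2N-2$ decomposable two-forms, so $\Theta^{2N-1}=0$.

Suppose that $d\ge2N-1$, and let $\omega=d\theta$. Then, outside a ball,
$$\omega^d=\omega^d-\Theta^d=d\Big((\theta-\alpha)\wedge\sum_{k=0}^{d-1}\omega^k\wedge\Theta^{d-1-k}\Big).$$
The left-hand side is a nonzero constant multiple of the volume form, and the form in parentheses is bounded. Stokes' theorem on a ball of radius $R$, centered sufficiently far from the origin, gives $R^{2d}\lesssim R^{2d-1}$. This is impossible for large $R$. Hence $d\le2N-2$. ∎

**Remark 4.1.** The first algorithm of [5] adds the spectrograms and divides by $\sum_j\mathcal Ag_j$. The proof above also applies to the scalar function $\sum_ju_j$. It shows that if $s>2d$ and each $|\mathcal Ag_j|\lesssim\langle z\rangle^{-s}$, then
$$\liminf_{|z|\to\infty}\langle z\rangle^s\Big|\sum_j\mathcal Ag_j(z)\Big|=0,$$
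for any finite number of windows. Ellipticity thus requires keeping the measurements separate.

### 4.2. Two windows in dimensions one and two

By Proposition 2.4, part (b) follows once we find a comb $T$ and a nondegenerate $u\in\mathcal V_T^N$. If $u=e+io$ with $e$ even and $o$ odd, then $\Psi_u=2(e,o)$. A nonzero vector $v$ with $\sum_kv_k^2=0$ has orthogonal real and imaginary parts of equal length, so $\Delta(v)>0$.

Take $M=2$ and $T=\sum_{k\in\mathbb Z^d}\delta_k$. For $d=1$,
$$\mathcal A(T,\phi)(x,y)=e^{\pi ixy}\sum_{k\in\mathbb Z}\overline{\phi(k-x)}e^{-2\pi iky}.$$
Let $b$ be smooth, even, positive on $(-1,1)$ and zero elsewhere. Put $p_1=\mathcal A(T,b)$ and $p_2=\mathcal A(T,tb(t))$. Then $p_1$ is even and $p_2$ is odd. They have no common zero, because their moduli are $1$-periodic in $x$ and
$$(1-x)p_1-p_2=e^{\pi ixy}b(x)\ne0,\qquad0\le x<1.$$
Thus $e=(p_1,ip_1)$ and $o=(p_2,ip_2)$ give a nondegenerate $u\in\mathcal V_T^2$.

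For $d=2$, let $p_1,p_2$ denote these functions of $(x_1,y_1)$, and let $q_1,q_2$ denote the same functions of $(x_2,y_2)$. The products $p_jq_k$ belong to $\mathcal V_T$. Following the pattern of quaternion multiplication, set
$$e=\big(p_1q_1+p_2q_2,\ i(p_1q_1-p_2q_2)\big),\qquad o=\big(p_1q_2-p_2q_1,\ i(p_1q_2+p_2q_1)\big).$$
Then $e$ is even and $o$ is odd. The squares of the four entries add up to zero, and
$$|e|^2+|o|^2=2(|p_1|^2+|p_2|^2)(|q_1|^2+|q_2|^2)>0.$$
Repeating a window preserves ellipticity, so this proves Theorem 1.2(b) for $d\le2$.

### 4.3. Higher dimensions

Assume now that $d\ge3$ and $2N\ge d+3$. In particular, $N\ge3$. We first find a continuous nondegenerate function and then deform it into $\mathcal V_T^N$. We use standard obstruction theory [22] and homotopy theory [15].

**Lemma 4.2.** *For some even $M$, there is a continuous, quasiperiodic, nondegenerate function $u:\mathbb R^{2d}\to\mathbb C^N$.*

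*Proof.* Let $m=2N-1$, and let $I$ be the diagonal matrix with $N$ entries $1$ followed by $N-1$ entries $-1$. It suffices to construct a continuous quasiperiodic $v:\mathbb R^{2d}\to\mathcal U_m$ with $v(-z)=Iv(z)$. Indeed, appending a zero coordinate to $v$ gives a pair $(e,o)$, and we can take $u=e+io$. The two conditions on $v$ express equivariance under the group
$$G_M=\{z\mapsto\pm z+\lambda:\lambda\in M\mathbb Z^{2d}\}.$$
They remain valid when $M$ is replaced by a multiple.

The space $\mathcal U_m$ is homotopy equivalent to the Stiefel manifold of two-frames in $\mathbb R^m$. Since $m\ge5$ is odd, this manifold is simply connected, and its nonzero homology groups are $\mathbb Z,\mathbb Z/2,\mathbb Z$ in degrees $0,m-2,2m-3$. By Serre's Hurewicz theorem modulo finite groups [21], $\pi_k(\mathcal U_m)$ is finite for $k<2m-3$. This includes all $k\le2d$, because $m\ge d+2$.

Give $\mathbb R^{2d}$ the cubical structure with vertices $\mathbb Z^{2d}$. The group $G_M$ acts freely on the cubes of positive dimension. A vertex with a nontrivial stabilizer has the form $\lambda/2$, and there equivariance requires $v=Iv$. Assign a value in $\mathcal U_N\times\{0\}$ to one vertex in each orbit and extend equivariantly. Since $\mathcal U_m$ is simply connected, $v$ extends equivariantly to the two-skeleton.

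Suppose that $v$ is defined on the $k$-skeleton, where $2\le k<2d$. Its obstruction cocycle assigns to each oriented $(k+1)$-cube $Q$ the class $\mathfrak o(Q)=[v|_{\partial Q}]\in\pi_k(\mathcal U_m)$. It is $\Lambda$-periodic, since the factor in (2.3) can be deformed to $1$ through $e^{\pi it[\lambda,z]}$. It also satisfies $\mathfrak o(-Q)=I_*\mathfrak o(Q)$, where $-Q$ carries the transported orientation.

We write down a primitive of $\mathfrak o$. On the cubical chains of $\mathbb R$, let $P$ send every vertex to the vertex $0$, and let $H_1$ send the vertex $n$ to the oriented path from $0$ to $n$. Both maps vanish on edges. On the chains of $\mathbb R^{2d}$, set
$$H=\sum_{j=1}^{2d}P^{\otimes(j-1)}\otimes H_1\otimes\mathrm{id}^{\otimes(2d-j)}.$$
Then $\partial H+H\partial=\mathrm{id}$ in positive degrees, and $H$ commutes with the reflection $z\mapsto-z$. So $\mathfrak b=\mathfrak o\circ H$ has coboundary $\mathfrak o$ and the same reflection symmetry.

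Let $q$ be the order of $\pi_k(\mathcal U_m)$. Translate a cube by $qM$ in the $j$-th coordinate. Only the $j$-th term of $\mathfrak b$ can change, and it changes by a sum of $\mathfrak o$ over $q$ full periods, which is zero. Thus $\mathfrak b$ is $G_{qM}$-equivariant.

Modify $v$ in the interior of one $k$-cube in each $G_{qM}$-orbit, with difference class prescribed by $\mathfrak b$, and extend the modification equivariantly. With the appropriate sign, the new obstruction cocycle is zero. Hence $v$ extends $G_{qM}$-equivariantly to the $(k+1)$-skeleton. Finitely many such steps complete the proof. ∎

The space $\mathcal V_T$ is far from dense among the quasiperiodic functions, so approximation alone does not finish the argument. Interpolation at two points does, however, allow a deformation.

**Lemma 4.3.** *Let $T$ be $2$-interpolating. If there is a continuous, quasiperiodic, nondegenerate $u:\mathbb R^{2d}\to\mathbb C^N$, then there is a nondegenerate element of $\mathcal V_T^N$.*

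*Proof.* Let $E$ be the finite-dimensional space of functions $\Lambda^\circ\to\mathbb C^N$ satisfying (2.3). Let $V\subset E$ consist of the restrictions of elements of $\mathcal V_T^N$. For a quasiperiodic $u$, define $\tau_wu\in E$ by
$$\tau_wu(a)=e^{-\pi i[a,w]}u(w+a).$$
By (2.1), $\tau_w\mathcal A(T,\phi)$ is the restriction of $\mathcal A(T,W(w)\phi)$. So $\tau_wu\in V$ exactly when $u$ agrees on $w+\Lambda^\circ$ with an element of $\mathcal V_T^N$.

Let $a$ run through representatives of $\Lambda^\circ/\Lambda$. Define linear maps $\ell_a:E^2\to\mathbb C^{2N}$ by $\ell_a(p,q)=\Psi(p(a),q(-a))$, and set
$$O=\bigcap_a\ell_a^{-1}(\mathcal U_{2N}),\qquad O'=O\cap V^2,\qquad\Phi_u(w)=(\tau_wu,\tau_{-w}u).$$
Since $\ell_a\Phi_u(w)=e^{-\pi i[a,w]}\Psi_u(w+a)$, the function $u$ is nondegenerate exactly when $\Phi_u$ takes values in $O$. We will deform $u$ until $\Phi_u$ takes values in $O'$.

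*Step 1: the pair $(O,O')$ is $2d$-connected.* The complement of $\mathcal U_{2N}$ is the set of real $2N\times2$ matrices of rank at most one. It is algebraic of codimension $m=2N-1\ge d+2$. Recall that the complement of a real algebraic set of codimension $n$ in a vector space is $(n-2)$-connected.

By interpolation, each pair $(\ell_a,\ell_{a'})$ with $a\ne a'$ is surjective on $V^2$, and hence on $E^2$. In either space, put $U_a=\ell_a^{-1}(\mathcal U_{2N})$. Then $\ell_a:U_a\to\mathcal U_{2N}$ is a homotopy equivalence, and $\bigcap_aU_a$ is simply connected.

Order the representatives. The set $U_a\cup\bigcap_{a'<a}U_{a'}$ has a complement of codimension at least $2m$, so it is $(2m-2)$-connected. Induction with the Mayer–Vietoris sequence shows that the maps $\ell_a$ induce an isomorphism
$$H_j\Big(\bigcap_aU_a\Big)\longrightarrow\bigoplus_aH_j(\mathcal U_{2N}),\qquad1\le j\le2m-3.$$
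This holds for both $O'$ and $O$. The inclusion $O'\subset O$ is therefore a homology isomorphism in these degrees. By the relative Hurewicz theorem, $\pi_j(O,O')=0$ for $j\le2m-3$, and $2m-3>2d$.

*Step 2: the vertices.* Use the cubical structure with vertices $\frac12\Lambda^\circ$. For a vertex $w$, the coset $w+\Lambda^\circ$ is symmetric about the origin. The nondegenerate quasiperiodic functions on this coset form a product. It has one factor $\mathcal U_{2N}$ for each pair $z\ne-z$ modulo $\Lambda$. It has one factor $\mathcal U_N$ for each point $z=-z$ modulo $\Lambda$, since $u(-z)=u(z)$ there. As $N\ge3$, this product is path connected.

The product contains the restriction of an element of $\mathcal V_T^N$. Indeed, by interpolation, each of the finitely many conditions excludes only a proper algebraic subset of the space of such restrictions. We can thus deform $u$ on the vertices, through nondegenerate quasiperiodic functions, until $\Phi_u\in O'$ there.

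*Step 3: the other cubes.* For an open cube $Q$ of positive dimension, the cubes $\pm Q+a$, $a\in\Lambda^\circ$, are pairwise disjoint. Prescribing a quasiperiodic $u$ on their union is therefore the same as prescribing an arbitrary map $\Phi_u:Q\to E^2$. Applying the homotopy extension property to one cube in each such orbit, we can extend any nondegenerate quasiperiodic deformation from a skeleton to all of $\mathbb R^{2d}$.

Suppose that $\Phi_u\in O'$ on the $(k-1)$-skeleton. By Step 1, on one $k$-cube in each orbit we can deform $\Phi_u$ within $O$ into $O'$, keeping its boundary values fixed. Extend this deformation and continue up to $k=2d$. We obtain a continuous, quasiperiodic, nondegenerate $u$ that agrees on each coset $w+\Lambda^\circ$ with some $u_w\in\mathcal V_T^N$.

*Step 4: patching.* The function $|u-u_w|$ is continuous and $\Lambda$-periodic. It is therefore uniformly small on a sufficiently small $\Lambda^\circ$-periodic neighborhood of $w+\Lambda^\circ$. Combine finitely many $u_w$ with a smooth $\Lambda^\circ$-periodic partition of unity. The result lies in $\mathcal V_T^N$ and approximates $u$ uniformly, as closely as we wish. Since $\min\Delta_u>0$, a sufficiently close approximation is nondegenerate. ∎

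*Proof of Theorem 1.2(b) for $d\ge3$.* Take $M$ and $u$ from Lemma 4.2. Since $M^{2d}>4$, Lemma 2.2 provides a $2$-interpolating comb. Now apply Lemma 4.3 and Proposition 2.4. ∎

### 4.4. Removing common zeros

*Proof of Theorem 1.2(c).* An elliptic family satisfies (1.4) everywhere as soon as its ambiguity functions have no common zero. Adding $\varphi$ achieves this and preserves ellipticity.

Let $d=1$, and take an elliptic pair of nonzero windows $g_1,g_2$ from Section 4.2. The lower bound in (1.4) holds outside a compact annulus $K$ with $0\notin K$. For $z\in K$, the derivative of $h\mapsto\mathcal A(g_j+h)(z)$ at $h=0$ is the real-linear map
$$h\mapsto\langle h,W(z)g_j\rangle+\langle W(-z)g_j,h\rangle.$$
It maps $\mathcal S$ onto $\mathbb C$. Otherwise $\zeta W(z)g_j+\bar\zeta W(-z)g_j=0$ for some $\zeta\ne0$, and $g_j$ would be an eigenvector of $W(2z)$. This is impossible because $\mathcal Ag_j(2nz)\to0$ as $n\to\infty$.

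By compactness, there is a finite-dimensional space $H\subset\mathcal S$ such that
$$(z,h_1,h_2)\mapsto\big(\mathcal A(g_1+h_1)(z),\mathcal A(g_2+h_2)(z)\big)\in\mathbb C^2$$
is a submersion for $z$ near $K$ and small $h_1,h_2\in H$. Its zero set has codimension four, while $z$ has two coordinates. So for almost all small $(h_1,h_2)$ there is no common zero in $K$.

By Lemma 2.1 and the finite dimension of $H$, the perturbation changes $\mathcal Ag_j(z)$ by $O(\|h_j\|\langle z\rangle^{-s})$. Hence (1.4) persists outside $K$ for small perturbations, and it now holds everywhere. ∎

## 5. Conclusions

With a suitable single window, STFT phase retrieval is well posed on all of $L^2(\mathbb R^d)$ when the intensities are compared in $H^s$, and $s>d$ is the exact range in which this is possible. The truncation error of the direct formula is then uniformly small, and an iteration removes it. For the direct formula alone and $s>2d$, several windows are necessary, as the approach of [5] suggests. Their number grows like $d/2$.

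Several points remain open. We have not proved the lower bound on the number of windows for $d<s\le2d$. For even $d\ge4$, a gap of one window remains. For $d\ge2$, we do not know whether the extra Gauss window in Theorem 1.2(c) can be omitted. Finally, the windows of Theorem 1.1 come from a general position argument, and we have not estimated the constants in (1.3).
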